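# Learning from Communication Protocols: Optimal Error, Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a concept class be learned when its evaluation rule has a cheap communication protocol? The main theorem of Karchmer (ITCS 2024) assumes protocols of cost $c$ and bias $\gamma$ over all product distributions. It concludes that most concepts, drawn from a samplable prior, are efficiently learnable to any accuracy over every example distribution. We first show that this statement is false if one-way functions exist, even for uniformly random examples. What its proof does establish is prediction with advantage $\Omega((\gamma2^{-c})^4)$, on average over the prior.

Our main result is an optimal replacement. Under the same hypothesis we raise the advantage to $\gamma-\varepsilon$, and we show that $\gamma+\varepsilon$ is unattainable. For randomized protocols, which are what Nisan's natural proofs supply, we obtain error $\varepsilon$. No prior is needed: in any adversarial sequence of concepts, each revealed after it has been learned, our learner fails on only $O(2^c/(\gamma^2\varepsilon))$ of them, and this is optimal for black-box learners. With a prior, $\Theta(2^c/(\gamma^2\varepsilon))$ labelled examples are necessary and sufficient. We also determine the optimal error for hypotheses between these two, and for example distributions that depend on the concept to a bounded extent.

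## 1 Introduction

Natural proofs of circuit lower bounds [RR97] can often be turned into learning algorithms. The general transformation of Carmosino et al. [CIKK16] needs membership queries and works over the uniform distribution. Karchmer [Kar24] proposed a way around both restrictions for lower bounds that come from communication complexity, such as Nisan's bound for $\mathsf{MAJ}\circ\mathsf{THR}$ circuits [Nis93].

In his setting, an *evaluation rule* $\phi:\{0,1\}^s\times\{0,1\}^n\to\{\pm1\}$ defines one concept $f(x)=\phi(f,x)$ for each representation $f$. In the associated communication game, one player holds $f$, the other holds $x$, and they try to output $f(x)$. The players are computationally unbounded. The learner must be efficient, and it is not given their protocol. His main theorem is the following claim.

> **Statement K** ([Kar24, Theorem 1.2]). Assume the game has a protocol of cost $c$ and bias $\gamma$ over each product distribution, and let $\mu$ be a samplable prior. Then a set of concepts of $\mu$-mass $1-\eta$ can be learned to error $\varepsilon$, over all example distributions, in time polynomial in $2^c$, $1/\gamma$ and the usual parameters.

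The proof builds a predictor with advantage $\Omega((\gamma 2^{-c})^4)$ and then boosts it. That advantage is derived for a fixed example distribution, on average over $f\sim\mu$. A booster, however, reweights examples according to their labels. After reweighting, $f$ and $x$ are dependent, and the hypothesis no longer applies. We will see that this gap cannot be closed, which reopens the basic problem.

> **Question 1.** What error can an efficient learner reach, given only that cheap protocols exist?

The prior is also the feature that separates Karchmer's model from Valiant's, so we ask whether it is needed.

> **Question 2.** Do cheap protocols give any guarantee for concepts chosen by an adversary?

### 1.1 Our Contributions

The answer to Question 1 involves two parameters. The first measures how much dependence between $f$ and $x$ the *protocols* tolerate. Inequalities between distributions are pointwise.

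**Definition 1.1.** Let $1\le L\le\infty$. The rule $\phi$ is *$(c,\gamma,L)$-evaluated* if the game has a protocol of cost $c$ and bias $\gamma$ over every distribution $\sigma$ that satisfies $\sigma\le L\cdot(\mu'\times\rho')$ for some product distribution $\mu'\times\rho'$. For $L=\infty$, every $\sigma$ is allowed.

The case $L=1$ is exactly the hypothesis of Statement K. By the minimax theorem, $L=\infty$ means that one public-coin protocol has bias $\gamma$ on every input.

The second parameter, $K\ge1$, measures how much dependence the *learner* must tolerate. An arbitrary, unknown reference distribution $\nu$ is fixed before the concept, and the learner may draw unlabelled points from it. Labelled examples come from the usual oracle $\mathrm{EX}(f,\rho)$, where $\rho\le K\nu$ may depend on $f$. For $K=1$ we have $\rho=\nu$, so the example oracle already supplies the unlabelled points. Write $\mathrm{err}_\rho(h,f)=\Pr_{x\sim\rho}[h(x)\ne f(x)]$.

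**Definition 1.2.** A learner $A$ that can sample $\mu$ *reaches error $e$* if, for every $\nu$, its output $h$ satisfies
$$\Pr_{f\sim\mu}\Big[\ \forall\rho\le K\nu:\ \Pr_A[\mathrm{err}_\rho(h,f)\le e]\ge1-\delta\ \Big]\ge1-\eta .$$

We show that the optimal error for efficient learners is $\min(\alpha,1/2)$, where
$$\boxed{\ \alpha=\frac KL\Big(\frac12-\gamma\Big).\ }$$

#### 1.1.1 A Barrier

**Theorem 1.1.** Assume there are one-way functions secure against polynomial-size circuits. Fix a constant $\varepsilon>0$, and let $\mu$ be uniform over representations.

**(a)** Fix finite constants $K,L\ge1$ and $\gamma\in(0,1/2)$ with $\alpha\le1/2$. There is an $(O(\log n),\gamma,L)$-evaluated rule, computed by polynomial-size circuits, for which no polynomial-size learner reaches error $\alpha-\varepsilon$. This holds even for uniform $\nu$ and $\delta=\eta=1/2$.

**(b)** There is a $(3,1/4,\infty)$-evaluated rule, computed by polynomial-size circuits, and there are samplable distributions $\rho_f$, with the following property. For $f\sim\mu$, every polynomial-size learner with access to $\mathrm{EX}(f,\rho_f)$ achieves error at most $1/2-\varepsilon$ with only negligible probability.

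Part (a) with $K=L=1$ refutes Statement K for uniform examples, and hence for any placement of the quantifier over $\rho$. Part (b) shows that the dependence of $\rho$ on $f$ must be restricted even for randomized protocols of constant cost.

#### 1.1.2 Learning Without a Prior

We match this barrier in a model more demanding than Definition 1.2.

**Definition 1.3 (Sequential learning).** There are $T$ rounds. In round $t$, an adversary who sees the learner's current state chooses any concept $f_t$ and any $\rho_t\le K\nu$. The learner draws from $\mathrm{EX}(f_t,\rho_t)$ and outputs $h_t$. Only then is it shown $f_t$. Put $\mathrm{err}_t=\mathrm{err}_{\rho_t}(h_t,f_t)$.

**Theorem 1.2 (Main theorem).** There is a sequential learner, running in time $\mathrm{poly}(n,s,T,K,1/\varepsilon,\log(1/\delta))$, such that for every $\phi$, every $\nu$ and every adversary, both of the following hold with probability at least $1-\delta$.

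**(a)** If $\phi$ is $(c,\gamma,L)$-evaluated, then $\mathrm{err}_t\le\alpha+\varepsilon$ in all but at most
$$M=\frac{2^cK}{2\gamma^2\varepsilon}+\frac{2^{c+1}K^2}{L\varepsilon^2}$$
rounds.

**(b)** For every $c$ and every public-coin protocol $\Pi$ of cost $c$,
$$\mathrm{err}_t\le K\cdot\Pr_{x\sim\nu,\ \Pi}[\Pi(f_t,x)\ne f_t(x)]+\varepsilon$$
in all but at most $2^{c+1}K^2/\varepsilon^2$ rounds.

The number of exceptional rounds is independent of $T$, $n$ and $s$. The learner is not told $c$, $\gamma$ or $L$. It is *black-box*: it and its hypotheses use $\phi$ only to evaluate concepts that have already been shown. Part (b) assumes nothing about $\phi$. For $K=1$ it says that the learner competes with each cheap protocol, concept by concept.

| | Established by the argument of [Kar24] | Theorem 1.2 |
|---|---|---|
| Error when $L=K=1$ | $\frac12-\Omega((\gamma2^{-c})^4)$ | $\frac12-\gamma+\varepsilon$ (optimal) |
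| Error when $L=\infty$ | the same | $\varepsilon$ |
| Concepts | on average over a samplable prior | all but $M$ in any sequence |
| Example distribution | independent of the concept | any $\rho_t\le K\nu$ |

#### 1.1.3 Distributional and Worst-Case Learning

**Corollary 1.3.** If $\phi$ is $(c,\gamma,L)$-evaluated, then for every prior $\mu$ there is a learner that reaches error $\alpha+\varepsilon$ in time $\mathrm{poly}(n,s,2^c,K,1/\gamma,1/\varepsilon,1/\delta,1/\eta)$.

**Corollary 1.4.** Under the same hypothesis, for each $\nu$ there is an advice string with which a learner learns *every* concept, over every $\rho\le K\nu$, to error $\alpha+\varepsilon$ with probability $1-\delta$. The advice length and running time are $\mathrm{poly}(n,s,2^c,K,1/\gamma,1/\varepsilon,1/\delta)$.

Nisan [Nis93] showed that polynomial-size $\mathsf{MAJ}\circ\mathsf{THR}$ circuits have public-coin protocols of cost $O(\log n)$ and bias $1/\mathrm{poly}(n)$. For evaluation rules of this form, which underlie all the learning applications in [Kar24], we therefore have $\alpha=0$ and polynomial running time.

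#### 1.1.4 Optimal Resources

For randomized protocols we determine the number of labelled examples and of exceptional rounds up to constant factors.

**Theorem 1.5.** For $L=\infty$ and $K=1$, Corollary 1.3 holds with $O\big(2^c\gamma^{-2}\varepsilon^{-1}\log(2/\delta)\big)$ labelled examples.

**Theorem 1.6.** Let $c\ge3$ and $\gamma,\varepsilon\le1/8$. Over $(c,\gamma,\infty)$-evaluated rules, the following hold in the worst case.

**(a)** Every black-box sequential learner that draws $2^{o(n)}$ examples has $\mathrm{err}_t>\varepsilon$ in $\Omega(2^cK/(\gamma^2\varepsilon))$ rounds, with probability $1-o(1)$ as $n\to\infty$.

**(b)** Every learner that reaches error $\varepsilon$ with $K=1$ and $\delta=\eta=1/8$ needs $\Omega(2^c/(\gamma^2\varepsilon))$ labelled examples.

### 1.2 Proof Overview of Theorem 1.2

The learner keeps a list of real-valued features and predicts with a linear threshold function of them. When it is shown $f_t$, it fits $f_t$ by the current features under the hinge loss. The fit leaves a weight function $w_t:\{0,1\}^n\to[0,1]$ that marks the badly fitted points. The learner then appends the *residual* $\psi_t=w_tf_t$ to its list.

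Two facts drive the analysis. First, the error in round $t$ is at most about $\frac K2\mathbb E_\nu w_t$, so a failed round leaves a heavy residual. Second, $\psi_t$ is nearly orthogonal to all earlier features, since otherwise the fit could be improved.

Many failed rounds thus produce many heavy, nearly orthogonal residuals. Their weights define a distribution over pairs $(f,x)$. Heaviness means that this distribution is dominated by a small multiple of a product distribution. Orthogonality means that no cheap protocol has good bias over it. Together these contradict the hypothesis on $\phi$.

### 1.3 Discussion

#### 1.3.1 Related Models

Evaluation rules, the communication game and distributional PAC-learning are taken from [Kar24], which builds on Nanashima's heuristic model [Nan21]. Karchmer and Malach [KM25] later adapted the weak-predictor argument to random features. The condition $\rho\le K\nu$ is the usual one in smoothed online learning [HRS21]. Bottesch, Gavinsky and Klauck [BGK15] interpolate between product and arbitrary distributions in a different way, using mutual information.

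Definition 1.3 is a form of lifelong learning. The idea of enlarging a representation after each failed task, and bounding the number of failures, appears in [BBV15, CLV22, WZV25]. Those works use a specified family of representations, together with distributional assumptions or an empirical risk minimization oracle. Here the shared structure need not be efficiently computable and $\nu$ is arbitrary. In exchange, our learner can evaluate past concepts.

#### 1.3.2 Other Related Work

Several ingredients are known.

- Lemma 4.1 is a hard-core lemma in the style of Impagliazzo and Holenstein [Imp95, Hol05], and the threshold rounding follows [KKMS08].
- Counting nearly orthogonal functions by Bessel's inequality is standard in statistical query lower bounds [BFJ+94, Szö09].
- Theorem 1.1(a) uses Sherstov's insight that sparse random matrices are easy over product distributions [She10].
- Theorem 1.5 is a reduction to online matrix completion [HKS12, Chr14, HPP16, LMHT20], through the link between protocols and margins [LMSS07, LS09].

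Bedaywi et al. [BEHR26] use regularity to design efficient protocols that compete with the best short protocol. They share our theme of replacing unbounded players, but their task is protocol design rather than learning from examples.

#### 1.3.3 Additional Remarks and Future Work

Our results do not imply Statement K as written, and by Theorem 1.1 no correct result does if one-way functions exist. The attack on weak pseudorandom functions in [Kar24] needs only his weak predictor, so our counterexamples do not affect it.

We leave two questions open. Can Corollary 1.3 be proved for $K>1$ without unlabelled points from $\nu$? For private-coin protocols, can a uniform learner avoid the polynomial dependence on $1/\gamma$?

## 2 Preliminaries and Definitions

We identify concepts with their representations. Drawing a sample and evaluating $\phi$ each count as one step. Throughout, $\varepsilon,\delta,\eta\in(0,1)$ and $z_+=\max(z,0)$. We write $a\cdot b$ for the Euclidean inner product and $\langle g,g'\rangle=\mathbb E_{x\sim\nu}[g(x)g'(x)]$.

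### 2.1 Protocols

A deterministic protocol of cost $c$ sends at most $c$ bits, the last of which is its output in $\{\pm1\}$. It partitions the inputs into at most $2^c$ rectangles with constant output, so its output matrix has rank at most $2^c$. It has *bias $\gamma$ over $\sigma$* if it is correct with probability at least $1/2+\gamma$. Equivalently, $\mathbb E_\sigma[f(x)\Pi(f,x)]\ge2\gamma$. A public-coin protocol is a distribution over deterministic ones.

### 2.2 Pseudorandom Functions with Public Names

One-way functions give a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ [HILL99]. For any constant $b$, they also give pseudorandom functions $F_k:\{0,1\}^n\to\{0,1\}^b$ with keys $k\in\{0,1\}^n$ [GGM86].

We use Naor's commitment [Nao91]. By counting, some $u\in\{0,1\}^{3n}$ is not the XOR of two outputs of $G$. Fix such a $u$. For seeds $\omega=(\omega_1,\dots,\omega_n)$, define
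$$\mathrm{name}(k,\omega)=\big(G(\omega_i)\oplus k_iu\big)_{i\le n}\in\{0,1\}^\ell,\qquad \ell=3n^2 .$$

**Fact 2.1.** The name determines $k$. For uniform $(k,\omega)$, polynomial-size oracle circuits have negligible advantage in distinguishing $(\mathrm{name}(k,\omega),F_k)$ from a uniform string paired with an independent random function.

The first claim follows from the choice of $u$. For the second, replace each $G(\omega_i)$ by a uniform string, which makes the name independent of $k$. Then replace $F_k$ by a random function.

## 3 No Efficient Learning Below the Threshold

We prove Theorem 1.1. In both parts a concept is a pair $(k,\omega)$.

### 3.1 Proof of Theorem 1.1(a)

**Constants.** Choose a dyadic $p>0$ slightly below $(1/2-\gamma)/L$, and put $\zeta=(1/2-\gamma)/L-p$. Then $Kp<\alpha\le1/2$.

Next choose a dyadic $r\in(0,1]$ and put $Z=p+r(1-p)$. If $K=1$, take $r=1$. Otherwise take $r$ so that $Z$ is slightly above $1/K$. With close enough choices,
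$$\alpha-\varepsilon/2<p^*:=p/Z<1/2 .$$
Finally, choose $b$ and $S\subseteq\{0,1\}^b$ with $|S|=p2^b$.

**The rule.** Let $q=\lceil\ell/\zeta^2\rceil$. Draw $E:\{0,1\}^\ell\times\{0,1\}^n\to\{0,1\}^b$ from a $q^2$-wise independent family with polynomial-size circuits. Define
$$\phi((k,\omega),x)=-1\iff F_k(x)\oplus E(\mathrm{name}(k,\omega),x)\in S .$$

Since the name determines $k$, we may regard $\phi$ as a matrix with one row per name. Over the choice of $E$, any $q^2$ entries are independent, and each is $-1$ with probability $p$. By Hoeffding's inequality, the probability that some $q\times q$ submatrix has more than a $p+\zeta$ fraction of $-1$ entries is at most
$$2^{2\ell q}e^{-2\zeta^2q^2}<1 .$$
Fix and hard-wire an $E$ for which no such submatrix exists.

**The protocols.** Let $\sigma\le L(\mu'\times\rho')$. Call a name or an input *heavy* if its probability under $\mu'$ or $\rho'$, respectively, exceeds $\zeta/q$. Call it *light* otherwise. Each side has at most $q/\zeta$ heavy values.

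If a player holds a heavy value, that player sends its index and the other outputs the correct entry. If both values are light, they output $+1$. The cost is $\log_2(q/\zeta)+O(1)=O(\log n)$.

Consider the error over $\mu'\times\rho'$. If the light values on one side have total mass below $\zeta$, the error is below $\zeta$. Otherwise, condition both sides on being light. Each conditional distribution has all atoms at most $1/q$, so it is a mixture of uniform distributions on sets of size $q$. The error is then at most $p+\zeta$, by the choice of $E$.

Hence the error over $\sigma$ is at most $L(p+\zeta)=1/2-\gamma$, and $\phi$ is $(O(\log n),\gamma,L)$-evaluated.

**Hardness.** Let $\nu$ be uniform. Define $\rho_f$ by rejection sampling from $\nu$: always keep a point labelled $-1$, and keep a point labelled $+1$ with probability $r$. If $Z_f$ is the probability of keeping a point, then $\rho_f\le\nu/Z_f$.

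Given the name and oracle access to $F_k$, one can evaluate $f$. One can therefore estimate $Z_f$ and simulate $\mathrm{EX}(f,\rho_f)$ up to negligible error. If $K=1$, then $Z_f=1$. If $K>1$, then $Z_f\ge1/K$ for all but a negligible fraction of $f$. Otherwise an estimate of $Z_f$ would contradict Fact 2.1, because for a random oracle the estimate concentrates at $Z>1/K$. Thus $\rho_f\le K\nu$ for almost all $f$.

Suppose a polynomial-size learner reaches error $\alpha-\varepsilon$ with $\delta=\eta=1/2$. Run it on the simulated oracle and test its hypothesis on $n$ further examples. Accept if the empirical error is at most $\alpha-3\varepsilon/4$. With the real oracle, this test accepts with probability at least $1/4-o(1)$.

With a random oracle, no point is drawn twice except with negligible probability, so we may treat every label as freshly drawn. Each test label is then $-1$ with probability $p^*<1/2$, independently of its point and of everything earlier. Each prediction is wrong with probability at least $p^*>\alpha-\varepsilon/2$, so the test accepts with negligible probability. This contradicts Fact 2.1. ∎

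### 3.2 Proof of Theorem 1.1(b)

Let $F_k$ take values in $\{\pm1\}$. Inputs are now pairs $(y,z)\in\{0,1\}^\ell\times\{0,1\}^n$. Define
$$\phi((k,\omega),(y,z))=\begin{cases}F_k(z)&\text{if }y=\mathrm{name}(k,\omega),\\+1&\text{otherwise.}\end{cases}$$

The first player sends two public random parities of the name. If they agree with those of $y$, and $y$ is a valid name, the second player finds the key $k'$ of $y$ by exhaustive search and outputs $F_{k'}(z)$. Otherwise the output is $+1$. The cost is $3$, and the error is at most $1/4$ on every input.

Let $\rho_f$ set $y$ to the name of $f$ and draw $z$ uniformly. These examples can be simulated from the name and the oracle $F_k$. With a random oracle, the test labels are unbiased and independent. So a learner that achieved error $1/2-\varepsilon$ with non-negligible probability would contradict Fact 2.1, by the same test with threshold $1/2-\varepsilon/2$. ∎

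## 4 Main Theorem

We first give the fitting procedure and the learner. We then show that its residuals are hard for protocols, and deduce Theorem 1.2.

### 4.1 Fitting One Concept

Let $\Psi:\{0,1\}^n\to[-1,1]^d$ be a list of $d\le T$ features, possibly empty. For a concept $f$ and a distribution $\rho$, write
$$H_\rho(a)=\mathbb E_{x\sim\rho}\big(1-f(x)\,a\cdot\Psi(x)\big)_+ .$$

> **Algorithm 1: $\mathrm{Fit}(\Psi,\mathrm{EX}(f,\rho),\tau)$**, where $1/\tau$ is a positive integer.
>
> 1. Set $\lambda=\tau/T$, $J=16T/\tau^3$ and $a_0=0$.
> 2. For $j=0,\dots,J-1$, let $\chi_j(x)=\mathbf 1[f(x)\,a_j\cdot\Psi(x)<1]$. Let $\hat z_j$ be the mean of $\chi_jf\Psi$ over a fresh sample. Set $a_{j+1}=a_j+\lambda\hat z_j$.
> 3. Return $a=\frac1J\sum_{j<J}a_j$ and $w=\frac1J\sum_{j<J}\chi_j$. The function $w$ is stored as the list of the $a_j$.

**Lemma 4.1.** With $\mathrm{poly}(T,1/\tau,\log(1/\delta'))$ examples, the following hold with probability at least $1-\delta'$:

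1. $\|a\|\le8/\tau$;
2. $\|\mathbb E_\rho[wf\Psi]\|\le\tau$;
3. $H_\rho(a)\le\mathbb E_\rho w+\tau$.

*Proof.* Let $z_j=\mathbb E_\rho[\chi_jf\Psi]$. By Hoeffding's inequality and a union bound, we may assume $\|\hat z_j-z_j\|\le\tau^2/16$ for all $j$. The definition of $\chi_j$ gives
$$a_j\cdot z_j=\mathbb E_\rho\chi_j-H_\rho(a_j)\le1 .$$

Suppose $\|a_j\|\le8/\tau$. Then $a_j\cdot\hat z_j\le a_j\cdot z_j+\tau/2$. Also $\lambda^2\|\hat z_j\|^2\le\lambda^2T=\lambda\tau$. Hence
$$\|a_{j+1}\|^2-\|a_j\|^2\le2\lambda\big(\mathbb E_\rho\chi_j-H_\rho(a_j)+\tau\big)\le4\lambda. \tag{1}$$
By induction, $\|a_j\|^2\le4\lambda j\le64/\tau^2$ for all $j\le J$. This proves item 1.

Since $a_J=\lambda\sum_j\hat z_j$,
$$\Big\|\frac1J\sum_jz_j\Big\|\le\frac{\|a_J\|}{\lambda J}+\frac{\tau^2}{16}\le\frac\tau2+\frac{\tau^2}{16}\le\tau,$$
which is item 2.

Finally, sum the first inequality of (1) over $j$ and use $\|a_J\|^2\ge0$. This gives $\frac1J\sum_jH_\rho(a_j)\le\mathbb E_\rho w+\tau$. Item 3 follows by convexity of $H_\rho$. ∎

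### 4.2 The Learner

Put $\varepsilon_0=\varepsilon/K$, $\tau=1/\lceil4T/\varepsilon_0\rceil$ and $\tau'=\tau^2/9$.

> **Algorithm 2: round $t$**, with current features $\Psi=(\psi_1,\dots,\psi_{t-1})$.
>
> **Predict.** Compute $(a,w)=\mathrm{Fit}(\Psi,\mathrm{EX}(f_t,\rho_t),\tau')$. Output $h_t=\mathrm{sign}(a\cdot\Psi-\theta)$, where $\theta$ minimizes the error on $O(\varepsilon^{-2}\log(2T/\delta))$ fresh examples.
>
> **Update.** Once $f_t$ is shown, use it to label points from $\nu$, and compute $(b,w_t)=\mathrm{Fit}(\Psi,\mathrm{EX}(f_t,\nu),\tau)$. Append the feature $\psi_t=w_tf_t$.

At any point $x$, the features are evaluated in order. Each costs one call to $\phi$ and $J$ inner products with the earlier values. Feature values are multiples of $1/J$, and all estimates are averages over samples of fixed size. Hence all bit lengths are polynomial, and so is the running time.

Thresholds on the line have VC dimension one. So, with probability at least $1-\delta/(3T)$, the error of the chosen $\theta$ is within $\varepsilon/4$ of that of the best threshold. Run each call to Fit with $\delta'=\delta/(3T)$. These guarantees hold conditionally on the past, so all of them hold together with probability at least $1-\delta$. We assume this for the rest of the section, and write
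$$m_t=\mathbb E_\nu w_t .$$

**Lemma 4.2 (Failures leave heavy residuals).** In every round, $\mathrm{err}_t\le Km_t/2+\varepsilon/2$.

*Proof.* For $v\in[0,1]$ and real $z$, we have $v\le(1-z)_++vz$. Apply this with $v=w(x)$ and $z=f_t(x)\,b\cdot\Psi(x)$, and average over $\rho_t$. Item 2 of Lemma 4.1, for the Predict call, gives
$$\mathbb E_{\rho_t}w\le H_{\rho_t}(b)+\|b\|\tau' .$$
The hinge loss is nonnegative and $\rho_t\le K\nu$, so $H_{\rho_t}(b)\le KH_\nu(b)\le K(m_t+\tau)$. Therefore
$$H_{\rho_t}(a)\le\mathbb E_{\rho_t}w+\tau'\le K(m_t+\tau)+9\tau'/\tau\le Km_t+\varepsilon/2 .$$

If $\theta$ is uniform in $[-1,1]$, then $\mathrm{sign}(a\cdot\Psi(x)-\theta)$ differs from $f_t(x)$ with probability at most $\frac12(1-f_t(x)\,a\cdot\Psi(x))_+$. So some threshold has error at most $Km_t/2+\varepsilon/4$. The chosen threshold loses at most a further $\varepsilon/4$. ∎

### 4.3 Residuals Are Hard for Protocols

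**Lemma 4.3.** Let $B$ be a set of rounds with $m_t\ge\varepsilon_0$ for all $t\in B$. Every deterministic protocol $\Pi$ of cost $c$ satisfies
$$\sum_{t\in B}\langle\psi_t,\Pi(f_t,\cdot)\rangle\le\Big(2^{c+1}\sum_{t\in B}m_t\Big)^{1/2}.$$

*Proof.* For $t\in B$, let $e_t=\psi_t/\sqrt{m_t}$. Since $w_t^2\le w_t$, we have $\|e_t\|\le1$ in $L^2(\nu)$.

For $t'<t$, the function $\psi_{t'}$ was a feature in the Update step of round $t$. Item 2 of Lemma 4.1 therefore gives $|\langle e_t,e_{t'}\rangle|\le\tau/\varepsilon_0\le1/T$. So the Gram matrix of the $e_t$ has operator norm at most $2$. Equivalently,
$$\sum_{t\in B}\langle e_t,g\rangle^2\le2\|g\|^2\qquad\text{for all }g\in L^2(\nu). \tag{2}$$

The rows of $\Pi$ span a subspace of $L^2(\nu)$ of dimension at most $2^c$. Let $P$ be the orthogonal projection onto it. Summing (2) over an orthonormal basis of the subspace gives $\sum_{t\in B}\|Pe_t\|^2\le2^{c+1}$.

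Each row of $\Pi$ lies in the subspace and has norm $1$. Hence $\langle\psi_t,\Pi(f_t,\cdot)\rangle\le\sqrt{m_t}\,\|Pe_t\|$. The Cauchy–Schwarz inequality finishes the proof. ∎

The lemma holds for all protocols at once, so we may choose $\Pi$ after the run.

### 4.4 Proof of Theorem 1.2

**Part (a).** By Lemma 4.2, every round with $\mathrm{err}_t>\alpha+\varepsilon$ satisfies
$$m_t>\frac{1-2\gamma}L+\varepsilon_0. \tag{3}$$
Split these rounds into $B_1$, where $m_t\ge1/L$, and $B_2$, where $m_t<1/L$. We bound each set, assuming it is nonempty.

*The set $B_1$.* Let $S=\sum_{t\in B_1}m_t$. Choose $(t,x)$ with $t\in B_1$ with probability $w_t(x)\nu(x)/S$, and let $\sigma$ be the law of $(f_t,x)$. Let $\mu'$ be the law of $f_t$ for uniform $t\in B_1$. Since $w_t\le1$ and $S\ge|B_1|/L$, we have $\sigma\le L(\mu'\times\nu)$. (For $L=\infty$ there is nothing to check.)

So some protocol $\Pi$ of cost $c$ has bias $\gamma$ over $\sigma$. By Lemma 4.3,
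$$2\gamma S\le\sum_{t\in B_1}\langle\psi_t,\Pi(f_t,\cdot)\rangle\le\sqrt{2^{c+1}S}.$$
Thus $S\le2^c/(2\gamma^2)$, and (3) gives $|B_1|\le2^c/(2\gamma^2\varepsilon_0)$.

*The set $B_2$.* Here $L$ is finite. For each $t\in B_2$, choose a function $w_t'$ with $w_t\le w_t'\le1$ and $\mathbb E_\nu w_t'=1/L$. The same construction, applied to these weights, gives a protocol $\Pi$ of cost $c$ with
$$\sum_{t\in B_2}\langle w_t'f_t,\Pi(f_t,\cdot)\rangle\ge2\gamma|B_2|/L .$$
Replacing $w_t'$ by $w_t$ changes the $t$-th term by at most $1/L-m_t$. By (3) and Lemma 4.3,
$$\varepsilon_0|B_2|\le\sum_{t\in B_2}\Big(m_t-\frac{1-2\gamma}L\Big)\le\sum_{t\in B_2}\langle\psi_t,\Pi(f_t,\cdot)\rangle\le\sqrt{2^{c+1}|B_2|/L}.$$
Hence $|B_2|\le2^{c+1}/(L\varepsilon_0^2)$. The two bounds add up to $M$.

**Part (b).** Let $\bar\Pi_t(x)=\mathbb E\,\Pi(f_t,x)$. The protocol's error on $f_t$ is $r_t=\frac12\mathbb E_\nu[1-f_t\bar\Pi_t]$. Since $1-f_t\bar\Pi_t\ge0$ and $w_t\le1$,
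$$\langle\psi_t,\bar\Pi_t\rangle=m_t-\mathbb E_\nu\big[w_t(1-f_t\bar\Pi_t)\big]\ge m_t-2r_t .$$

Let $B$ be the set of rounds with $\mathrm{err}_t>Kr_t+\varepsilon$. Lemma 4.2 gives $m_t-2r_t>\varepsilon_0$ on $B$. Averaging Lemma 4.3 over the public coins, and using $m_t\le1$, we get $\varepsilon_0|B|\le\sqrt{2^{c+1}|B|}$. So $|B|\le2^{c+1}K^2/\varepsilon^2$. ∎

## 5 Distributional and Worst-Case Learning

### 5.1 Proof of Corollary 1.3

Set $T=\lceil2M/(\delta\eta)\rceil$, and use Algorithm 2 with failure probability $\delta\eta/2$. The learner picks $t\in[T]$ uniformly. It performs Update on $t-1$ independent samples from $\mu$, and then performs Predict on the target.

Call $f$ *exceptional* if there is some $\rho_f\le K\nu$ on which this learner exceeds error $\alpha+\varepsilon$ with probability greater than $\delta$. For all other $f$, put $\rho_f=\nu$.

Consider the adversary that draws the $f_t$ independently from $\mu$ and plays $\rho_t=\rho_{f_t}$. Updates do not depend on the $\rho_t$. So our learner's failure probability on $(f,\rho_f)$, averaged over $f\sim\mu$, equals the expected fraction of failed rounds against this adversary. By Theorem 1.2, this is at most $M/T+\delta\eta/2\le\delta\eta$. Markov's inequality shows that the exceptional concepts have mass at most $\eta$. ∎

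### 5.2 Proof of Corollary 1.4

Set $T=\lceil2M/\delta\rceil$, and use Algorithm 2 with failure probability $\delta/2$. Suppose that for every feature list reachable before one of the $T$ rounds, some pair $(f,\rho)$ with $\rho\le K\nu$ makes Predict exceed error $\alpha+\varepsilon$ with probability greater than $\delta$. An adversary that always plays such a pair causes more than $\delta T$ failed rounds in expectation. But Theorem 1.2 bounds this expectation by $M+\delta T/2\le\delta T$.

So some reachable list works for every pair. It has polynomial size, and we take it as the advice. ∎

### 5.3 The Optimal Number of Labelled Examples

Let $\phi$ be $(c,\gamma,\infty)$-evaluated. We use the fact that the entries of a sign matrix of rank at most $r$ can be written as $\sqrt r\,u_i\cdot v_j$, with all vectors in the unit ball [LMSS07].

Apply this with $r=2^c$ to each deterministic protocol in the public-coin mixture. Concatenate the resulting vectors, scaled by the square roots of the protocols' probabilities. We obtain vectors $u_f,v_x$ in the unit ball with
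$$f(x)\,u_f\cdot v_x\ge\beta\quad\text{for all }f,x, \tag{4}$$
where $\beta\le1$ is a power of two between $\gamma2^{-c/2}$ and $2\gamma2^{-c/2}$.

The next mistake bound is known [LMHT20], and the log-determinant potential comes from [Chr14]. We include a short proof.

**Lemma 5.1.** Suppose the entries of an $N\times N$ sign matrix satisfying (4) are revealed one at a time. A deterministic $\mathrm{poly}(N,1/\beta)$-time algorithm predicts each entry from the earlier ones and makes at most $23N/\beta^2$ mistakes in total.

*Proof.* Let $W$ range over positive semidefinite matrices with diagonal at most $1$, indexed by the $N$ rows together with the $N$ columns. For a set $S$ of labelled positions, put
$$\Phi(S)=\max_W\Big[\ln\det(I+W)-\sum_{(i,j,y)\in S}(\beta-yW_{ij})_+\Big].$$
This value never increases as $S$ grows. It is at most $2N\ln2$ by Hadamard's inequality. For the true labels it is at least $0$, as witnessed by the Gram matrix of the vectors in (4).

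Let $S^+$ and $S^-$ extend $S$ by the two labels of a new position $(i,j)$. Let $W^\pm$ be the corresponding maximizers. Put $D=W^+-W^-$ and $\Delta=D_{ij}$. At any $Y=I+W$ on the segment between them, the second derivative of $\ln\det$ in direction $D$ is
$$-\|Y^{-1/2}DY^{-1/2}\|_F^2\le-\frac{\Delta^2}{Y_{ii}Y_{jj}}\le-\frac{\Delta^2}4 .$$
The old penalties are convex, and the two new penalties sum to at least $(2\beta-\Delta)_+$. Evaluating the objective for $S$ at the midpoint therefore gives
$$2\Phi(S)-\Phi(S^+)-\Phi(S^-)\ge\Delta^2/16+(2\beta-\Delta)_+\ge\beta^2/4 .$$

Compute both $\Phi(S^\pm)$ to within $\beta^2/16$ by convex programming, and predict the label with the larger estimate. On a mistake, the true label's value exceeds the other by at most $\beta^2/8$, so $\Phi$ drops by at least $\beta^2/16$. Hence there are at most $32(\ln2)N/\beta^2$ mistakes. ∎

*Proof of Theorem 1.5.* Let $N=\lceil400/(\beta^2\varepsilon)\rceil$. Consider a list $Q$ of fewer than $N$ concepts and a further concept $f$. Draw $x_1,\dots,x_N\sim\nu$. Run the algorithm of Lemma 5.1 on the values at these points, row by row, first through $Q$ and then through $f$. Let $e(Q,f)$ be the expected fraction of mistakes in the last row.

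Predictions do not depend on later rows. So any concepts $g_1,\dots,g_m$ with $m\le N$ satisfy
$$\sum_{i\le m}e\big((g_1,\dots,g_{i-1}),g_i\big)\le23/\beta^2. \tag{5}$$

*Building the list.* Let $T=\lceil4N/(\delta\eta)\rceil$, and pick $t\in[T]$ uniformly. Starting from the empty list, process $t-1$ concepts $g\sim\mu$. For each one, estimate $e(Q,g)$ to within $\varepsilon/32$, and append $g$ if the estimate exceeds $3\varepsilon/32$. This uses only unlabelled points from $\nu$. Abort if the list reaches length $N$.

With polynomially many trials, all estimates in a full run of $T$ steps are accurate except with probability $\delta\eta/4$. In that case every appended concept has $e>\varepsilon/16$. By (5), the length of the list stays below $368/(\beta^2\varepsilon)<N$. Also, every concept with $e>\varepsilon/8$ is appended. Treating the target as the $t$-th concept, we get
$$\Pr_{Q,\ f\sim\mu}[e(Q,f)>\varepsilon/8]\le N/T+\delta\eta/4\le\delta\eta/2,$$
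where an abort counts as a failure. So for a set of concepts $f$ of mass at least $1-\eta$, we have $e(Q,f)\le\varepsilon/8$ with probability at least $1-\delta/2$.

*Learning the target.* Draw $N$ labelled examples and a uniform $j\in[N]$. Let $h(x)$ be the algorithm's prediction at position $j$ of the last row, when $x_j$ is replaced by $x$. Computing it requires only the concepts in $Q$ and the labels of $x_1,\dots,x_{j-1}$.

The expected error of $h$ is exactly $e(Q,f)$. If this is at most $\varepsilon/8$, then $h$ has error at most $\varepsilon/4$ with probability at least $1/2$. Generate $\lceil\log_2(4/\delta)\rceil$ such hypotheses independently, and keep the best on $O(\varepsilon^{-1}\log(2/\delta))$ fresh examples. By Chernoff bounds, its error is at most $\varepsilon$ except with probability $\delta/2$. The total number of labelled examples is $O(N\log(2/\delta))$. ∎

## 6 The Resource Bounds Cannot Be Improved

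We prove Theorem 1.6. Let $b$ be the largest odd integer at most $1/(64\gamma^2)$, and let $d=2^{c-2}b$. Then $d\ge2$ and $d=\Omega(2^c/\gamma^2)$.

**An indexing protocol.** We use the majority random access code (see [ALMO08]). One player holds $y\in\{\pm1\}^d$, split into $2^{c-2}$ groups of size $b$. The other holds $i\in[d]$. They share uniform signs $r_1,\dots,r_d$.

The index holder names the group of $i$. The string holder sends the majority of the values $r_{i'}y_{i'}$ over that group. The index holder outputs this bit times $r_i$. The cost is $c$, and the expected output is $\kappa y_i$, where Khintchine's inequality gives
$$\kappa=\frac{\mathbb E|r_1+\dots+r_b|}b\ge\frac1{2\sqrt b}\ge4\gamma .$$

**Part (a).** Let $R$ be the largest power of two at most $K/(4\varepsilon)$. Split $\{0,1\}^n$ into $R$ equal blocks, and give each input $x$ an independent uniform string $y(x)\in\{\pm1\}^d$. For $(j,i)\in[R]\times[d]$, let $f_{j,i}(x)=y_i(x)$ on block $j$, and $f_{j,i}(x)=+1$ elsewhere.

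Suppose $x$ lies in block $j'$, and let $\xi_1,\dots,\xi_R$ be public uniform signs. The players proceed as follows.

- With probability $1/2$, they run the indexing protocol, multiplying the majority bit by $\xi_{j'}$ and the output by $\xi_j$.
- With probability $1/4$, they output $+1$.
- With probability $1/4$, they output $-\xi_j\xi_{j'}$.

The expected output is $\kappa y_i(x)/2$ if $j=j'$, and $1/4$ otherwise. So the rule is $(c,\gamma,\infty)$-evaluated for every choice of the strings.

Let $\nu$ be uniform. Present each of the $Rd$ concepts once. Pair $f_{j,i}$ with the distribution that spreads mass $\min(1,K/R)\ge4\varepsilon$ uniformly on block $j$, and the rest uniformly elsewhere. This distribution is at most $K\nu$.

The values of $f_{j,i}$ on block $j$ are independent of all earlier concepts, and the learner sees an $o(1)$ fraction of them. With probability $1-o(1)$, its error is therefore at least $(2-o(1))\varepsilon$ in all $Rd=\Omega(2^cK/(\gamma^2\varepsilon))$ rounds. By averaging, the same holds for some fixed choice of the strings.

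**Part (b).** We follow [EHKV89]. Let the concepts be the strings $y\in\{\pm1\}^d$, with $\mu$ uniform, and let the inputs be the indices. The indexing protocol shows that this rule is $(c,\gamma,\infty)$-evaluated. Let $\nu$ put mass $1-8\varepsilon$ on one index and spread $8\varepsilon$ evenly over the other $d-1$.

Let $Y$ be the fraction of those $d-1$ indices on which the hypothesis errs. With at most $(d-1)/(32\varepsilon)$ labelled examples, the expected fraction of them that remains unseen is at least $3/4$. So $\mathbb EY\ge3/8$.

A learner that reaches error $\varepsilon$ with $\delta=\eta=1/8$ has $Y\le1/8$ with probability at least $3/4$. This gives $\mathbb EY\le11/32$, a contradiction. ∎
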